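# The Query Complexity of Correcting Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matulef, O'Donnell, Rubinfeld and Servedio showed that halfspaces can be tested with a number of queries independent of the dimension $n$. We determine how far this extends from testing to correction. A corrector has query access to a function $f$ that is $\eta$-close to a halfspace. Using one random seed and $q$ queries per input, it evaluates a function that is within $1/10$ of $f$ and within $\delta$ of some halfspace, both in expectation over the seed. For every sufficiently small constant $\eta>0$, over both the uniform Boolean cube and Gaussian space, we show that the optimal number of queries is
$$\Theta\big(\min\{\,n,\ \delta^{-2}\log^2(1/\delta)\,\}\big).$$
In particular, evaluating an exact nearby halfspace at a single point costs as much as learning one.

The lower bound holds for adaptive algorithms, and the upper bound is nonadaptive. With $n/\log n$ in place of $n$, the lower bound also holds for correctors that succeed only with probability $2/3$, and whose output need only be $\delta$-close to a given class of polynomial VC dimension.

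## 1 Introduction

A *halfspace*, or linear threshold function (LTF), is the sign of an affine function of $n$ variables. Matulef, O'Donnell, Rubinfeld and Servedio [MORS07] proved that $\mathrm{poly}(1/\epsilon)$ queries distinguish LTFs from functions $\epsilon$-far from every LTF. Their result holds for the uniform distribution on $\{-1,1\}^n$ and the Gaussian distribution on $\mathbf R^n$.

Their analysis also says which halfspace is nearby. In their Theorems 20, 25 and 38, its weights are degree-1 Hermite or Fourier coefficients, and the tester works with these coefficients without ever learning them. This suggests a stronger goal: to *evaluate* a nearby halfspace, at any requested point, without learning it. The model is the self-corrector that accompanies the linearity test [BLR93]. With $O(\log(1/\delta))$ queries per point, it turns a function that is $0.01$-close to linear into one that is $\delta$-close.

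A function close to one halfspace is close to many, so there is no unique function to recover. We let the corrector choose. Informally, an $(\eta,\epsilon,\delta)$-corrector turns any $f$ that is $\eta$-close to an LTF into a function $g$ that is $\epsilon$-close to $f$ and $\delta$-close to some LTF. Different evaluations of $g$ share a random seed but no memory, and both distances are averaged over the seed.

**Our Results.** Each result holds over both the cube and Gaussian space.

1. For every constant $\epsilon>0$ and every constant $\eta$ small enough in terms of $\epsilon$, there is a nonadaptive corrector making $O(\min\{n,\delta^{-2}\log^2(1/\delta)\})$ queries (Theorem 5).

2. For every constant $\eta>0$ and $\epsilon\le1/10$, correction requires $\Omega(\min\{n/\log n,\delta^{-2}\log^2(1/\delta)\})$ queries, even under two relaxations. The algorithm may fail with probability $1/3$, and $g$ need only be $\delta$-close to a given class of polynomial VC dimension, such as circuits of size $n^{10}$ (Theorem 11).

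3. **[Main Result.]** For every constant $\eta>0$ and $\epsilon\le1/10$, every $(\eta,\epsilon,\delta)$-corrector makes $\Omega(\min\{n,\delta^{-2}\log^2(1/\delta)\})$ queries (Theorem 14).

For small constant $\eta$, the tradeoff is therefore determined up to constant factors. As long as $q$ is at most a small multiple of $n$, the best achievable $\delta$ is $\Theta(\log q/\sqrt q)$. Once $q$ is a large multiple of $n$, the corrector can learn a halfspace and $\delta$ drops to zero. On the cube, exact correction with $\epsilon=O(\eta)$ requires $\Omega(n)$ queries even when $\eta=2^{-n/2}$ (Corollary 19).

**Techniques.** The corrector evaluates the degree-at-most-1 part of a suitable bounded function by taking a signed average of noise operators. This average has total weight $O(\log(1/\delta))$, which accounts for the logarithm.

For the lower bounds we perturb a random linear form by independent noise and by a smooth Gaussian field. On input $x$, a corrector can query points that are correlated with $x$ or points that are nearly orthogonal to it. Queries of the second kind reveal little unless there are nearly $n$ of them. For queries of the first kind, the smooth field can hide all but an $O(1/\log(1/\delta))$ fraction of a small change in the linear form at $x$.

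The main difficulty is that the corrector need not aim at the planted halfspace. Its target may depend on all of the noise, so showing that the planted halfspace is hard to evaluate is not enough. We instead run the corrector at two nearby points. If its output is close to any halfspace, the two answers rarely differ. We show that when they do differ, the runs must have learned something about the planted weights in the direction joining the points. Neither run knows this direction, and learning about it takes many queries.

**Related Work.** The model is that of local property reconstruction [ACCL08, SS10], relaxed to allow an error $\delta$. Austin and Tao [AT10] gave hypergraph properties that are testable but not locally repairable in their sense. Lower bounds for filters of monotone and Lipschitz functions appear in [AJMR12]. Linear forms on the cube can be locally corrected with $\widetilde O(\log n)$ queries when their values, rather than their signs, are visible [ABP+24]. Lange and Vasilyan [LV25] use a local corrector in learning halfspaces; it reduces boundary volume and is not required to output a halfspace. We know of no earlier lower bound for locally correcting halfspaces.

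Work following [MORS07] includes a Gaussian tester based on noise stability [MN15], a sharp relation between the largest weight and the largest influence [KK19], and lower bounds for relative-error testing [CDH+25].

We borrow several ideas. Writing the degree-1 projection as a signed average of noise operators is due to Pisier [Pis80], and our use of the sine function in Section 4 is in the spirit of Bourgain's matching example [Bou84]. Implicit evaluation of linear parts is used in [DMN19]. The iteration in Section 3 is a local version of those in [TTV09, DDFS14]. Lemma 16 refines Peres's noise sensitivity bound [Per04].

**Outline of the Paper.** Section 2 defines the model and Section 3 gives the corrector. Section 4 develops the hard distribution. Section 5 proves the lower bound for general output classes, and Section 6 proves the main result. Two elementary estimates are proved in Appendix A.

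## 2 Notation and Preliminaries

The domain $\mathcal X$ is either $\{-1,1\}^n$ with the uniform distribution or $\mathbf R^n$ with the standard Gaussian distribution, where $n\ge2$. We make the usual measurability assumptions. We write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$ and $\bar x=x/\|x\|$. In both domains, every fixed unit vector $v$ satisfies
$$\mathbf E[(\bar x\cdot v)^2]=1/n,\qquad \Pr[|\bar x\cdot v|>\kappa]\le 2e^{-n\kappa^2/2}.\tag{1}$$

Let $\Pi$ be the orthogonal projection of $L^2(\mathcal X)$ onto the affine functions. For $\rho\in[-1,1]$, let $T_\rho u(x)$ be the mean of $u$ at a $\rho$-correlated copy of $x$. The operator $T_\rho$ multiplies the degree-$j$ part of $u$ by $\rho^j$.

**Definition 1.** A *$q$-query local algorithm* $A$ receives $x\in\mathcal X$ and a random seed $\omega$, makes at most $q$ adaptive queries to $f:\mathcal X\to\{-1,1\}$, and outputs a sign. For each seed it defines a function $g(x)=A^f(x,\omega)$. It is an *$(\eta,\epsilon,\delta)$-corrector* if, whenever $f$ is within distance $\eta$ of some LTF,
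$$\mathbf E_\omega\,\mathrm{dist}(g,f)\le\epsilon\qquad\text{and}\qquad\mathbf E_\omega\,\mathrm{dist}(g,\mathrm{LTF})\le\delta .$$

Running time and seed length are unrestricted. We take $0\le\delta\le1/2$ and read $\delta^{-2}\log^2(1/\delta)$ as $\infty$ when $\delta=0$.

We use the following standard facts. For the first, see [Ver18, Section 8.3].

**Fact 2.** Fix a Boolean function $g$ and a class $\mathcal C$ of VC dimension at most $D$, where $D\ge1$. On $m$ independent samples, the largest difference over $h\in\mathcal C$ between the empirical and true values of $\mathrm{dist}(g,h)$ has expectation $O(\sqrt{D/m})$. LTFs have VC dimension $n+1$.

**Fact 3.** If $Y,Y'$ are $\rho$-correlated standard Gaussians, the normalized Hermite polynomials satisfy $\mathbf E[\mathrm{He}_i(Y)\mathrm{He}_j(Y')]=\rho^j\mathbf 1_{i=j}$. Consequently, let $Y,Y'$ be standard Gaussian vectors whose coordinate pairs are independent and jointly Gaussian, with correlations at most $|\rho|$ in absolute value. Then every even $u\in L^2$ satisfies $|\mathrm{Cov}(u(Y),u(Y'))|\le\rho^2\,\mathrm{Var}\,u(Y)$.

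**Fact 4.** Let $Y$ be a vector of independent standard Gaussians.

1. If $\|\Delta\|<\infty$, the law of $Y+\Delta$ has density $\exp(\Delta\cdot Y-\|\Delta\|^2/2)$ with respect to that of $Y$.
2. Suppose $Y$ is finite-dimensional and we observe finitely many linear functionals of $Y$, chosen adaptively. Given the observations, $e\cdot Y$ is Gaussian for each fixed $e$. Its variance is at least $(e\cdot\Delta)^2/\|\Delta\|^2$ for every $\Delta\ne0$ on which all the observed functionals vanish.
3. Suppose two experiments each produce at most $N$ real answers. Given any history, suppose the next answer is Gaussian with variance $\sigma^2$ in both, with means differing by at most $\mu$. Then their total variation distance is at most $\sqrt N\mu/\sigma$, and their likelihood ratio has second moment at most $\exp(N\mu^2/\sigma^2)$.

For item 2, induction shows that the conditional law of $Y$ is the standard Gaussian on the affine subspace cut out by the observations. For item 3, use the chain rule and Pinsker's inequality, and bound the second moment one step at a time.

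## 3 A Corrector for General LTFs

**Theorem 5.** *For every $\epsilon\in(0,1)$ there is $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all $n,\delta$, there is a nonadaptive $(\eta,\epsilon,\delta)$-corrector making $O_\epsilon(\min\{n,\delta^{-2}\log^2(1/\delta)\})$ queries.*

Call $u:\mathcal X\to[-1,1]$ *$q_0$-samplable* if some randomized procedure, given $y$, makes $q_0$ nonadaptive queries to $f$ and returns a value in $[-1,1]$ with mean $u(y)$.

**Lemma 6.** *Let $u$ be $q_0$-samplable and $0<\alpha\le1/2$. With $O(q_0\alpha^{-2}\log^2(1/\alpha))$ nonadaptive queries one can compute a random value $\widetilde L(x)$ such that $\mathbf E[(\widetilde L(x)-\Pi u(x))^2]\le\alpha^2$, where the expectation includes $x$.*

*Proof.* Choose $D=O(\log(1/\alpha))$ with $(2D+1)2^{-D}\le\alpha/2$. By Bernstein's inequality, polynomials $p$ of degree at most $D$ satisfy $|p'(0)|\le2D\max_{[-1/2,1/2]}|p|$. The Hahn–Banach and Riesz theorems then give a signed measure $\nu$ on $[-1/2,1/2]$, of total variation $\|\nu\|\le2D+1$, with $\int p\,d\nu=p(0)+p'(0)$ for these $p$.

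Its moments of order above $D$ are at most $\alpha/2$ in absolute value. Hence $\|\int T_\rho u\,d\nu(\rho)-\Pi u\|_2\le\alpha/2$.

Draw $\rho$ from $|\nu|/\|\nu\|$, sample $u$ at a $\rho$-correlated copy of $x$, and multiply by $\|\nu\|$ and the sign of $\nu$ at $\rho$. The result is an unbiased estimate of the integral at $x$, with variance at most $(2D+1)^2$. Average $O(D^2/\alpha^2)$ such estimates. □

**Proposition 7.** *For every $\epsilon>0$ there is $\gamma_0>0$, independent of $n$, such that the following holds. If $h$ is an LTF, $u:\mathcal X\to[-1,1]$, and $\|\Pi(h-u)\|_2\le\gamma_0$, then $\mathbf E|h-u|\le\epsilon/2$.*

On the cube this is the robust Chow theorem of [DDFS14]. In Gaussian space it follows as in [MORS07, Theorem 20]. Write $h=\mathrm{sgn}(\ell)$ with $\ell$ affine and $\|\ell\|_2=1$. Then $\mathbf E[|\ell||h-u|]=\mathbf E[\ell(h-u)]\le\gamma_0$. Since $\Pr[|\ell|\le a]=O(a)$, we get $\mathbf E|h-u|=O(\sqrt{\gamma_0})$.

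*Proof of Theorem 5.* Take $\gamma_0$ from Proposition 7 and set $\eta_0=\min\{\epsilon/4,\gamma_0^2/16\}$.

For the bound $O_\epsilon(n)$, use the seed to draw $O(n/\epsilon^2)$ points, query them, and evaluate an LTF of least empirical error. By Fact 2 this is an $(\eta,\epsilon,0)$-corrector.

For the other bound, choose $\gamma\in(0,1/2]$ with $8\gamma^2/\gamma_0^2\le\epsilon/4$, and let $T=\lceil\gamma^{-2}\rceil$. Let $\mathrm{clip}$ denote truncation to $[-1,1]$. We recursively define $O_\epsilon(1)$-samplable functions $u_j$ and affine functions
$$L_j=\Pi\sum_{i<j}(f-u_i),\qquad 0\le j\le T.$$
The sum divided by $2T$ is $O_\epsilon(1)$-samplable. Lemma 6 therefore gives an $O_\epsilon(1)$-query estimate $\widetilde L_j$ of $L_j$ with root mean square error at most $\gamma$. Let $u_j(x)$ be the mean of $\mathrm{clip}(\widetilde L_j(x))$. Then $\|u_j-\mathrm{clip}(L_j)\|_2\le\gamma$.

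Put $J(t)=\int_0^t\mathrm{clip}(y)\,dy$ and $\Phi(L)=\mathbf E[J(L)-fL]$. We have $\Phi(0)=0$ and $\Phi\ge-1/2$. Let $r_j=\Pi(f-\mathrm{clip}(L_j))$, so that $L_{j+1}-L_j=r_j+e_j$ with $e_j$ affine and $\|e_j\|_2\le\gamma$. Since $J'$ is 1-Lipschitz,
$$\Phi(L_{j+1})-\Phi(L_j)\le-\langle r_j,r_j+e_j\rangle+\tfrac12\|r_j+e_j\|_2^2\le\tfrac12(\gamma^2-\|r_j\|_2^2).$$
Thus the average of $\|r_j\|_2^2$ over $j<T$ is at most $2\gamma^2$. All but an $\epsilon/4$ fraction of these $j$ have $\|r_j\|_2\le\gamma_0/2$.

Let $f^*$ be an LTF within $\eta$ of $f$. Then $\|f-f^*\|_2\le\gamma_0/2$, so for each such $j$ Proposition 7 gives $\mathbf E|f^*-\mathrm{clip}(L_j)|\le\epsilon/2$.

The corrector uses its seed to pick uniform $j<T$ and $b\in[-1,1]$. Let $h=\mathrm{sgn}(L_j-b)$, which is an LTF. Since $\mathbf E_b\,h=\mathrm{clip}(L_j)$, we have $\mathbf E\,\mathrm{dist}(h,f^*)\le\epsilon/4+\epsilon/4$.

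On input $x$, the corrector computes an estimate $\widetilde L(x)$ of $L_j(x)$ with root mean square error at most $\alpha=\min\{\delta,\epsilon/4\}$, and outputs $g(x)=\mathrm{sgn}(\widetilde L(x)-b)$. This differs from $h(x)$ only if $b$ lies between $\widetilde L(x)$ and $L_j(x)$. So $\mathbf E\,\mathrm{dist}(g,h)\le\alpha/2$, and both requirements of Definition 1 follow. Lemma 6 gives the query bound. □

## 4 Tools for the Lower Bounds

Fix constants $\eta>0$ and $d\ge2$, with $d$ an integer. Fix also a class $\mathcal C$ of VC dimension at most $n^d$ and a $q$-query local algorithm $A$. In proving either lower bound we may assume that
$$\eta\le1/100,\qquad q\le n,\qquad \delta\ge(\ln n)/\sqrt n,\qquad\text{and }\delta\text{ is sufficiently small.}\tag{2}$$
To see this, note that decreasing $\eta$ or increasing $\delta$ weakens the requirements on $A$. For large $n$, the quantity $\delta^{-2}\log^2(1/\delta)$ is already $\Omega(n)$ at $\delta=(\ln n)/\sqrt n$. If $n$ or $1/\delta$ is bounded, the claimed bounds follow from $q\ge1$, which holds because $A$ must handle both constant functions.

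From now on, $o(\cdot)$ refers to $\delta\to0$, uniformly in $n$, $\mathcal C$ and $A$ subject to (2). Implied constants may depend on $\eta$ and $d$. Note that $n\to\infty$ and $1/n=o(\delta)$.

### 4.1 The hard distribution

We use a finite set $V$ of unit vectors, called *sites*, and a map $\pi:\mathcal X\to V$. On the cube, $\pi(x)=\bar x$. In Gaussian space, $V$ is a $(1/n)$-net of the sphere and $\pi(x)$ is a site nearest to $\bar x$, with $\pi(0)$ arbitrary.

Let the vector $w\in\mathbf R^n$, the tensors $\Gamma_j\in(\mathbf R^n)^{\otimes j}$ for $j\ge1$, and the noise $\xi\in\mathbf R^V$ have independent standard Gaussian entries. Put $\sigma=\eta$ and
$$G(v)=\sum_{j\ge1}2^{-j/2}\langle\Gamma_j,v^{\otimes j}\rangle,\qquad H(v)=w\cdot v+\sigma G(v),\qquad F(v)=H(v)+\sigma\xi(v).$$
The input function is $f(x)=\mathrm{sgn}\,F(\pi(x))$. We regard each query as a query to a site, and call the real number whose sign is returned the *answer*.

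**Lemma 8.** *With probability $1-O(1/n)$, the function $f$ is within $\eta$ of $\mathrm{sgn}(w\cdot x)$.*

*Proof.* For each site $v$, the event $\mathrm{sgn}\,F(v)\ne\mathrm{sgn}(w\cdot v)$ has probability $\arctan(\sqrt2\sigma)/\pi\le\eta/2$. Its indicator is almost everywhere an even function of the standard Gaussian pair $(w\cdot v,(G(v)+\xi(v))/\sqrt2)$. For sites $v,v'$, the corresponding coordinates have correlations at most $|v\cdot v'|$ in absolute value.

By Fact 3 and (1), the random variable $\Pr_x[f(x)\ne\mathrm{sgn}(w\cdot\pi(x))]$ has variance at most $\mathbf E_{x,y}[(\pi(x)\cdot\pi(y))^2]=O(1/n)$. So it is at most $3\eta/4$ with probability $1-O(1/n)$.

In Gaussian space, replacing $\pi(x)$ by $x$ changes the sign only if $|\bar w\cdot\bar x|\le1/n$. This has probability $O(n^{-1/2})$ for every $w\ne0$. □

### 4.2 The reference run

We need to identify the function that $A$ is aiming at, in a way that depends on few values of $f$. The *reference run* draws $n^{d+2}$ independent points and evaluates $f$ and $g=A^f(\cdot,\omega)$ at each. It then selects $h\in\mathcal C$ with the fewest disagreements with $g$ on the sample.

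This run is used only in the analysis. It queries at most $2n^{d+3}$ sites. By Fact 2, the largest error in its empirical values of $\mathrm{dist}(g,f)$ and of $\mathrm{dist}(g,c)$, $c\in\mathcal C$, has expectation $O(1/n)$.

### 4.3 Masking

Set
$$r=d+4,\qquad K=\frac{\ln(1/\delta)}{4r},\qquad \kappa=\sqrt{\frac{(2d+20)\ln n}{n}}.$$
By (2), $1\le K\le\ln n$ and $\kappa\le1/K$. A site $v$ is *near* $x$ if $|\bar x\cdot v|>\kappa$, and *far* otherwise. By (1), a fixed site is near a random $x$ with probability at most $2n^{-d-10}$.

Let $p_r$ be the Taylor polynomial of $\arcsin$ through degree $r$, and define
$$\psi(\rho)=p_r(\sin K\rho)/K,\qquad \varphi(\rho)=\psi(\rho)-\rho=\sum_{j\ge2}a_j\rho^j .$$
The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. It follows that
$$|\psi(\rho)|\le2/K\quad\text{for all real }\rho,\qquad |\varphi(\rho)|\le2K^r|\rho|^{r+1}\quad\text{for }|\rho|\le1/K,\tag{3}$$
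and, comparing power series term by term,
$$\sum_j2^{j/2}|a_j|\le p_r(\sinh\sqrt2K)/K\le2e^{2rK}=2\delta^{-1/2}.\tag{4}$$
Thus adding $\varphi$ to the identity function makes it uniformly small. We show next that small multiples of $\varphi$ can be added to the answers without much harm to $A$.

**Definition 9.** A *private run at $x$ with offset $\chi:[-1,1]\to\mathbf R$* executes $A$ on $x$ and the common seed $\omega$. A far site $v$ has answer $F(v)$. A near site $v$ has answer
$$H(v)+\chi(\bar x\cdot v)+\sigma\xi'(v),$$
where $\xi'$ is a fresh copy of $\xi$ used only by this run.

**Lemma 10.** *Let $\mathcal G$ be an event determined by the reference run, and let $x$ be an independent random point. Fix $t$ with $|t|\le\delta^{3/4}$, and let $a$ be the output of a private run at $x$ with offset $t\varphi$. Then, uniformly in $t$,*
$$\Pr[\mathcal G,\ a\ne h(x)]\le2\Pr[\mathcal G,\ g(x)\ne h(x)]+o(\delta+|t|).$$

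*Proof.* For a table $F^*:V\to\mathbf R$, execute both the reference run and $A$ at $x$ using $F^*$. Let $\mathcal E(F^*)$ be the event that $\mathcal G$ occurs and the output at $x$ differs from $h(x)$. We change the table in three steps.

First let $F_1(v)=F(v)+t\varphi(\bar x\cdot v)$. For fixed $x$, this results from shifting each $\Gamma_j$ by $(t/\sigma)2^{j/2}a_j\bar x^{\otimes j}$. By (4), the shift has norm $b\le2\delta^{1/4}/\sigma$. Under the shifted law, the log-likelihood ratio is $N(b^2/2,b^2)$, so it exceeds $\ln2$ with probability $\exp(-\Omega(\delta^{-1/2}))$. Hence
$$\Pr[\mathcal E(F_1)]\le2\Pr[\mathcal E(F)]+o(\delta).$$

Next let $F_2$ agree with $F_1$ at near sites and with $F$ at far sites. Condition on everything except $\xi$. At most $3n^{d+3}$ distinct sites are queried. By (3) and Fact 4(3),
$$|\Pr[\mathcal E(F_2)]-\Pr[\mathcal E(F_1)]|\le\sqrt{3n^{d+3}}\cdot2|t|K^r\kappa^{r+1}/\sigma\le|t|\,\frac{(\log n)^{O(1)}}n .$$

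Finally, obtain $F_3$ from $F_2$ by replacing $\xi$ with $\xi'$ at near sites. Given $x$, these two tables have the same law.

The experiment in the lemma uses $F_3$ for the run at $x$ and $F$ for the reference run. It agrees with using $F_3$ for both unless the reference run on $F$ queries a site near $x$. That run is independent of $x$, so this has probability at most $4n^{-7}=o(\delta)$. □

## 5 A Lower Bound for General Output Classes

**Theorem 11.** *Fix $\eta>0$ and an integer $d\ge2$, and let $\mathcal C$ have VC dimension at most $n^d$. Suppose that for every $f$ within $\eta$ of an LTF, a $q$-query local algorithm satisfies*
$$\Pr_\omega[\mathrm{dist}(g,f)\le1/10\ \text{ and }\ \mathrm{dist}(g,\mathcal C)\le\delta]\ge2/3 .$$
*Then $q=\Omega_{\eta,d}(\min\{n/\log n,\ \delta^{-2}\log^2(1/\delta)\})$.*

The idea is to move $w$ a distance $s=10^4\delta$ in the direction $\bar x$. The output at $x$ must respond, since it is correlated with $X=w\cdot\bar x$. We show that the near answers cannot account for the response, and that the far answers can only if $q=\Omega(n/\log n)$.

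We may assume $q\le\sigma^2K^2/(4s^2)$, since otherwise we are done. Let $\mathcal G$ be the event that the reference run finds empirical distances at most $2\delta$ from $g$ to $h$ and at most $0.11$ from $g$ to $f$. Lemma 8 and Section 4.2 give
$$\Pr[\mathcal G]\ge2/3-o(1),\qquad\Pr[\mathcal G,\ g(x)\ne h(x)]\le2\delta+o(\delta).\tag{5}$$

Let $M^0(x)$ be the majority of three private runs at $x$ with offset $0$. Let $M^1(x)$ be the majority of three private runs with offset $\rho\mapsto s\rho$. Define
$$\Lambda(x)=e^{sX-s^2/2},\qquad Z(x)=\Lambda(x)M^0(x)-M^1(x).$$

**Lemma 12.** $\mathbf E[\mathbf 1_{\mathcal G}Z(x)]\ge0.03s$.

*Proof.* By (5) and Lemma 10, a private run with offset $0$ or $-s\varphi$ has $\Pr[\mathcal G,\ a\ne h(x)]\le5\delta$. In particular, $\Pr[\mathcal G,\ M^0\ne h(x)]\le15\delta$.

Condition on everything except the private noise. Let $p$ and $p'$ be the probabilities that a run disagrees with $h(x)$ under the offsets $-s\varphi(\rho)$ and $s\rho$, respectively. These offsets differ by $s\psi(\rho)$, which is at most $2s/K$ in absolute value. Fact 4(3) and Cauchy–Schwarz give $(p')^2\le ep$. A majority of three runs errs with probability at most $3(p')^2\le3ep$. Hence $\Pr[\mathcal G,\ M^1\ne h(x)]\le45\delta$, and
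$$|\mathbf E[\mathbf 1_{\mathcal G}(M^0-M^1)]|\le120\delta=0.012s .$$

Next, the definition of $\mathcal G$, Lemma 8 and (5) give
$$\Pr[\mathcal G,\ M^0\ne\mathrm{sgn}\,X]\le0.12\Pr[\mathcal G]+o(1)\le\Pr[\mathcal G]/8.$$
As functions of $w$, the averages $\mathbf E_x|X|$ and $\mathbf E_xX^2$ have means $\sqrt{2/\pi}$ and $1$. Their variances are $O(1/n)$ by Fact 3. So Cauchy–Schwarz yields
$$\mathbf E[\mathbf 1_{\mathcal G}M^0X]\ge\Pr[\mathcal G]\big(\sqrt{2/\pi}-2\sqrt{1/8}\big)-o(1)\ge0.05 .$$
The lemma follows because $Z=(\Lambda-1)M^0+(M^0-M^1)$ and $\mathbf E|\Lambda-1-sX|=O(s^2)$. □

**Lemma 13.** *For independent points $x_1,x_2$ with independent private noise,*
$$\mathbf E[Z(x_1)Z(x_2)]\le s^2\big(12q\kappa^2/\sigma^2+o(1)\big).$$

*Proof.* Let $\alpha_i(v)=\bar x_i\cdot v$ if $v$ is far from $x_i$, and let $\alpha_i(v)=0$ otherwise. Let $P(u_1,u_2)$ be the expectation of $M^1(x_1)M^1(x_2)$ when, in all six runs, every answer at a site $v$ is increased by $u_1\alpha_1(v)+u_2\alpha_2(v)$. We claim that
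$$\mathbf E[Z(x_1)Z(x_2)]=P(s,s)-P(s,0)-P(0,s)+P(0,0)+o(s^2).\tag{6}$$

Expand the product. By Fact 4(1), a factor $\Lambda(x_i)$ has the effect of shifting $w$ by $s\bar x_i$, which increases every answer by $s\bar x_i\cdot v$. The product $\Lambda(x_1)\Lambda(x_2)$ performs both shifts and leaves a factor $e^{s^2\bar x_1\cdot\bar x_2}$. By (1), dropping this factor costs $O(s^2/\sqrt n)$.

After the shifts, each of the four experiments agrees with its counterpart in (6), unless a run at one point queries a site near the other. Before the shifts, this event has probability $O(n^{-9})$, because the runs at each point are independent of the other point. After the shifts its probability is $O(n^{-4})=o(s^2)$, by Cauchy–Schwarz. This proves (6).

Now condition on $\omega,x_1,x_2,w,G$. The six runs read at most $6q$ distinct noise variables $\zeta_1,\zeta_2,\dots$, at adaptively chosen sites $v_1,v_2,\dots$. Applying $\partial_1\partial_2$ to the density of the resulting answers multiplies it by
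$$N_1N_2-\sigma^{-2}\sum_j\alpha_1(v_j)\alpha_2(v_j),\qquad\text{where } N_i=\sigma^{-1}\sum_j\alpha_i(v_j)\zeta_j .$$
Each $N_i$ is a sum of martingale differences, so $\mathbf E N_i^2\le6q\kappa^2/\sigma^2$. Therefore $|\partial_1\partial_2P|\le12q\kappa^2/\sigma^2$. Integrate over $[0,s]^2$. □

*Proof of Theorem 11.* Given $\omega,w,G,\xi$ and the reference sample, the variables $Z(x_1)$ and $Z(x_2)$ are independent and identically distributed, and $\mathcal G$ is determined. Cauchy–Schwarz gives
$$\mathbf E[\mathbf 1_{\mathcal G}Z(x)]^2\le\mathbf E[Z(x_1)Z(x_2)].$$
By Lemmas 12 and 13, $q=\Omega(\sigma^2/\kappa^2)=\Omega(n/\log n)$. □

## 6 The Tight Lower Bound for LTFs

**Theorem 14.** *For every $\eta>0$, every $(\eta,1/10,\delta)$-corrector makes $\Omega_\eta(\min\{n,\ \delta^{-2}\log^2(1/\delta)\})$ queries.*

### 6.1 The idea behind Theorem 14

We run the corrector at two points $x,x'$ at an angle of order $\theta$, where $\theta$ is a large multiple of $\delta$. Let $a,a'$ be the outputs, let $z$ be the unit vector along $x-x'$, and let $W=w\cdot z$. For a large constant $\lambda$, we estimate
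$$\mathbf E[(a-a')\sin\lambda W]$$
in two ways.

Correlation with the planted halfspace makes this quantity $\Omega(\lambda\theta e^{-\lambda^2/2})$. On the other hand, $a\ne a'$ has probability only $O(\theta)$. If $q$ is small, then even after both runs $W$ is typically a Gaussian with variance close to $1$. The quantity is then $O(\theta e^{-\lambda^2/2})$, a contradiction for large $\lambda$.

### 6.2 Random reflections

Let $\theta=\sqrt{k/n}$ for an integer $1\le k<n$. Given $x$, choose a unit vector $z$ with $\bar x\cdot z=\theta$ as follows.

- On the cube, choose a uniform $k$-subset $I\subseteq[n]$. Let $z_i=x_i/\sqrt k$ for $i\in I$ and $z_i=0$ otherwise.
- In Gaussian space, choose $z$ uniformly among the unit vectors with $\bar x\cdot z=\theta$.

Put $x'=x-2(x\cdot z)z$. On the cube, this flips the coordinates in $I$. The next two statements are proved in Appendix A.

**Proposition 15.**

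1. *The pairs $(x,z)$ and $(x',-z)$ have the same distribution.*
2. *$\mathbf E[z\mid x]=\theta\bar x$, and $\mathrm{Var}(u\cdot z\mid x)\le2\|u\|^2/n$ for every vector $u$.*
3. *If $z_1,z_2$ are drawn independently given $x$, then $\mathbf E|z_1\cdot z_2|^3=O(\theta^6+\theta^2/k)$.*

**Lemma 16.** *For an LTF $h$, let $\mathrm{sens}_h(x)=\Pr[h(x')\ne h(x)\mid x]$. There is an absolute constant $C_0$ such that for all $\beta\in(0,1]$,*
$$\mathbf E_x\min\{\mathrm{sens}_h(x),\beta\}\le C_0\theta\sqrt\beta .$$

### 6.3 The detailed proof of Theorem 14

Use Section 4 with $\mathcal C=\mathrm{LTF}$ and $d=2$. Set
$$\lambda=10(12+8C_0),\qquad\beta=e^{-\lambda^2},\qquad k=\lceil\delta^2n/\beta\rceil .$$
Then $\delta\le\theta\sqrt\beta\le2\delta$. By (2), $\theta\to0$ and $k\to\infty$. It suffices to derive a contradiction from
$$q\le\min\Big\{\frac{\beta\sigma^2n}{24\lambda^2},\ \frac{\sigma^2K^2}{48\lambda^2\theta^2}\Big\}.\tag{7}$$

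Draw $(x,z)$ independently of everything else, and draw independent $t,t'\sim N(0,\tau^2)$ with $\tau=3\lambda\theta$. Let $a$ be the output of a private run at $x$ with offset $t\varphi$ and private noise $\xi'$. Let $a'$ be the output of a private run at $x'$ with offset $t'\varphi$ and private noise $\xi''$. By Proposition 15(1), exchanging the two runs and negating $z$ preserves the joint distribution.

The corrector's guarantee, Lemma 8 and Section 4.2 give $\Pr[g(x)\ne h(x)]\le\delta+O(1/n)$. Since $\tau=O(\delta)$, we have $\mathbf E|t|=O(\delta)$ and $\Pr[|t|>\delta^{3/4}]=o(\delta)$. Apply Lemma 10 with $\mathcal G$ the sure event and average over $t$. This gives
$$\Pr[a\ne h(x)]=\Pr[a'\ne h(x')]\le3\delta.\tag{8}$$

Let $X=w\cdot\bar x$. Passing from $a$ to $h$, $g$ and $f$, we get $\Pr[a\ne\mathrm{sgn}\,X]\le1/10+\eta+o(1)\le1/8$. Since $X$ is a standard Gaussian,
$$\mathbf E[aX]\ge\sqrt{2/\pi}-2\sqrt{1/8}\ge0.09.\tag{9}$$

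**Lemma 17.** $\mathbf E[(a-a')\sin\lambda W]\ge(0.18\lambda-o(1))\,\theta\sqrt\beta$.

*Proof.* By symmetry, the left side is $2\mathbf E[a\sin\lambda W]$. The Hermite expansion of the sine is
$$\sin\lambda y=\lambda e^{-\lambda^2/2}y+R(y),\qquad R=\sum_{j\ge3}c_j\mathrm{He}_j,\qquad\sum_jc_j^2\le1 .$$
Given $(x,w)$, the output $a$ is independent of $z$, and $\mathbf E[W\mid x,w]=\theta X$. Thus $\mathbf E[aW]=\theta\,\mathbf E[aX]$.

For the remainder, Fact 3 and Proposition 15(3) give
$$\mathbf E\big[\mathbf E[R(W)\mid x,w]^2\big]=\mathbf E\sum_{j\ge3}c_j^2(z_1\cdot z_2)^j\le\mathbf E|z_1\cdot z_2|^3=o(\theta^2).$$
So $\mathbf E[aR(W)]=o(\theta)$. Now apply (9), recalling that $e^{-\lambda^2/2}=\sqrt\beta$ is a constant. □

Let $Q$ and $Q'$ be the sets of sites queried by the two runs, and put
$$U=\sum_{v\in Q}\big((z-\theta\bar x)\cdot v\big)^2,\qquad U'=\sum_{v\in Q'}\big((-z-\theta\bar x')\cdot v\big)^2 .$$
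Let $\mathcal T$ consist of $\omega,x,z,G$ and all the real answers in these two runs. It determines $a,a',U,U'$. The reference run is not part of $\mathcal T$.

**Lemma 18.** *Given $\mathcal T$, the variable $W$ is Gaussian. If $U,U'\le\sigma^2/(12\lambda^2)$, then its conditional variance is at least $1-1/\lambda^2$.*

*Proof.* Fix $\omega,x,z,G$. Up to known additive constants, the answers are adaptively chosen linear functionals of the standard Gaussian vector $(w,t/\tau,t'/\tau,\xi,\xi',\xi'')$. So Fact 4(2) applies. We construct a direction $\Delta$ that increases $W$ by $1$ and changes no observed answer.

Increase $w$ by $z$, increase $t$ by $\theta$, and decrease $t'$ by $\theta$. In the first run, the answer at $v$ changes by
$$(z-\theta\bar x)\cdot v+\begin{cases}\theta\,\bar x\cdot v&\text{if $v$ is far from $x$,}\\ \theta\,\psi(\bar x\cdot v)&\text{if $v$ is near $x$.}\end{cases}$$
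In both cases the second term is at most $2\theta/K$ in absolute value, by $\kappa\le1/K$ and (3). In the second run, the change is the negative of the same expression with $(x',-z)$ in place of $(x,z)$.

Cancel each change by adjusting the noise variable in that answer. The two runs share a noise variable only at a site far from both points. There both answers change by $z\cdot v$, so the adjustments are consistent. The resulting direction satisfies
$$\|\Delta\|^2\le1+\frac{2\theta^2}{\tau^2}+\frac{2(U+U')}{\sigma^2}+\frac{16q\theta^2}{\sigma^2K^2}\le1+\frac2{9\lambda^2}+\frac1{3\lambda^2}+\frac1{3\lambda^2},$$
where we used (7). The conditional variance is at least $1/\|\Delta\|^2\ge1-1/\lambda^2$. □

*Proof of Theorem 14.* A Gaussian $Y$ with any mean satisfies $|\mathbf E\sin\lambda Y|\le e^{-\lambda^2\mathrm{Var}(Y)/2}$. So under the condition of Lemma 18,
$$|\mathbf E[\sin\lambda W\mid\mathcal T]|\le2\sqrt\beta.\tag{10}$$

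We next show that this condition rarely fails on pairs separated by $h$. Condition on $x$, the reference run and the first private run. This fixes $h$ and $Q$, and leaves the law of $z$ given $x$ unchanged. By Proposition 15(2), the conditional mean of $U$ is at most $2q/n$. By Markov's inequality and (7), $U$ exceeds $\sigma^2/(12\lambda^2)$ with conditional probability at most $\beta$. Since $x$ is independent of $h$, Lemma 16 gives
$$\Pr\Big[h(x)\ne h(x'),\ U>\frac{\sigma^2}{12\lambda^2}\Big]\le\mathbf E\min\{\mathrm{sens}_h(x),\beta\}\le C_0\theta\sqrt\beta.\tag{11}$$
The same holds for $U'$ by symmetry. Lemma 16 with $1$ in place of $\beta$ also gives $\Pr[h(x)\ne h(x')]\le C_0\theta$.

If $a\ne a'$, then either one of the outputs disagrees with $h$, or $h(x)\ne h(x')$. Combining (8), (10) and (11),
$$\begin{aligned}\mathbf E[(a-a')\sin\lambda W]&\le2\,\mathbf E\big[\mathbf 1_{a\ne a'}\,|\mathbf E[\sin\lambda W\mid\mathcal T]|\big]\\&\le2\big(6\delta+2\sqrt\beta\cdot C_0\theta+2C_0\theta\sqrt\beta\big)\\&\le(12+8C_0)\,\theta\sqrt\beta=0.1\lambda\,\theta\sqrt\beta .\end{aligned}$$
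For small $\delta$ this contradicts Lemma 17. So (7) fails. Since $\theta=\Theta(\delta)$ and $K=\Theta(\log(1/\delta))$, the theorem follows. □

### 6.4 Small amounts of corruption

A reconstruction algorithm is often required to change $f$ by at most a constant times its distance from the property. Under this requirement the lower bound persists when very few values are corrupted.

**Corollary 19.** *Fix $B\ge1$. Let $2^{-n/2}\le\eta\le1/(20B)$ and $\delta\le\eta/2$. On the cube, every $(\eta,B\eta,\delta)$-corrector makes*
$$\Omega_B\big(\min\{n,\ (\eta/\delta)^2\log^2(\eta/\delta)\}\big)$$
*queries.*

*Proof.* Choose an integer $0\le j\le n/2$ with $1/(20B)\le2^j\eta\le1/(10B)$. Given $f_0$ on $n-j$ variables, let $f$ equal $f_0$ when the first $j$ coordinates are all $1$, and let it equal $-1$ elsewhere. This extension takes LTFs to LTFs and multiplies distances by $2^{-j}$.

Run the corrector on $f$ and restrict its output to that subcube. Restrictions of LTFs are LTFs, so we obtain a $(1/(20B),\,1/10,\,\delta/\eta)$-corrector in dimension $n-j\ge n/2$. Apply Theorem 14. □

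**Remark 20.** Theorem 14 gives $\Omega(n)$ for an algorithm whose output has expected distance at most $1/10$ from $f$ and is an exact LTF except with probability $n^{-1/2}$. For failure probability $1/3$, Theorem 11 gives $\Omega(n/\log n)$. We do not know whether the logarithm can be removed in that case.

## A Basic Estimates for Reflections and LTFs

### A.1 Proof of Proposition 15

*The cube.* Item 1 holds because $x'$ is uniform given $I$, and $-z$ is the vector built from $x'$ and $I$.

For item 2, $\sqrt k\,(u\cdot z)$ is the sum of $k$ of the numbers $u_ix_i$, sampled without replacement. Its mean is $k(u\cdot x)/n$ and its variance is at most $k\|u\|^2/n$.

For item 3, we have $z_1\cdot z_2=|I_1\cap I_2|/k$. The $j$th factorial moment of $|I_1\cap I_2|$ is at most $\mu^j$, where $\mu=k\theta^2$. Hence
$$\mathbf E|z_1\cdot z_2|^3\le(\mu+3\mu^2+\mu^3)/k^3=O(\theta^6+\theta^2/k).$$

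*Gaussian space.* The pair $(\bar x,z)$ is independent of $\|x\|$ and has the unique orthogonally invariant law on pairs of unit vectors with inner product $\theta$. The map $(x,z)\mapsto(x',-z)$ commutes with orthogonal transformations and preserves both $\|x\|$ and this inner product. This gives item 1.

Write $z=\theta\bar x+\sqrt{1-\theta^2}\,y$, with $y$ uniform on the unit sphere of $x^\perp$. Item 2 follows from $\mathbf Ey=0$ and $\mathbf E(u\cdot y)^2\le\|u\|^2/(n-1)$. Item 3 follows from $|z_1\cdot z_2|\le\theta^2+|y_1\cdot y_2|$ and $\mathbf E|y_1\cdot y_2|^3\le1/(n-1)\le2\theta^2/k$. □

### A.2 Proof of Lemma 16

We use two anticoncentration bounds for a linear form in uniform random signs and an interval of length $2\mu$.

- If the coefficients have Euclidean norm $1$ and are all at most $\mu$ in absolute value, the interval has probability $O(\mu)$. This follows from the Berry–Esseen theorem.
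- If $m$ of the coefficients exceed $\mu$ in absolute value, the interval has probability $O(1/\sqrt m)$ [Erd45].

Let $h(x)=\mathrm{sgn}(u\cdot x-b)$. We show that for all $\gamma\in(0,1]$,
$$\Pr_x[\mathrm{sens}_h(x)>21\gamma]=O(\theta/\sqrt\gamma),\tag{12}$$
with an absolute constant. Integrating this tail bound from $0$ to $\beta$ proves the lemma.

On the cube, order the weights so that $|u_1|\ge\dots\ge|u_n|$. Put $\ell=\lfloor\gamma/\theta^2\rfloor\le n$, and let $y$ be $u$ with its first $\ell$ coordinates set to zero. The set $I$ meets these coordinates with probability at most $\ell\theta^2\le\gamma$. In Gaussian space, let $y=u$. In either domain, except with probability at most $\gamma$ given $x$,
$$u\cdot x-u\cdot x'=2\theta\|x\|\,(y\cdot z).$$
If $y=0$, then $\mathrm{sens}_h\le\gamma$ and we are done. Otherwise rescale $u$ and $b$ so that $\|y\|=1$.

By Chebyshev's inequality, all but a $\theta^2+2/n\le3\theta^2$ fraction of points $x$ satisfy $|y\cdot x|\le1/\theta$ and $\|x\|^2\le2n$. For these points, Proposition 15(2) gives
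$$\mathbf E\big[(2\theta\|x\|\,y\cdot z)^2\mid x\big]\le4\theta^2\big(\theta^2(y\cdot x)^2+2\|x\|^2/n\big)\le20\theta^2 .$$
Put $\mu=\theta/\sqrt\gamma$. If such a point also has $|u\cdot x-b|>\mu$, then
$$\mathrm{sens}_h(x)\le\gamma+20\theta^2/\mu^2=21\gamma.$$

It remains to show that $\Pr[|u\cdot x-b|\le\mu]=O(\mu)$. In Gaussian space this holds because $u\cdot x$ is a standard Gaussian. On the cube, if $|u_{\ell+1}|\le\mu$, fix the first $\ell$ coordinates and apply the first anticoncentration bound to $y\cdot x$. Otherwise the second bound gives $O(1/\sqrt{\ell+1})=O(\mu)$. This proves (12). □
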